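# A Short Proof of Strong Convergence of a Proximal Point Algorithm for Countable Families of Accretive Operators and Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Promluang, Sitthithakerngkiet and Kumam for a viscosity proximal point algorithm with summable errors. The proof builds a Banach limit from the step sizes and identifies the limit of the iterates with their center for that Banach limit. It applies to accretive operators in a uniformly convex space with a uniformly Gâteaux differentiable norm. We keep the original conditions on the viscosity step sizes and on the fixed point sets, while the nonexpansive mappings need only converge pointwise. The iterates and the resolvents are understood to stay in the underlying closed convex set $C$. The sunny nonexpansive retraction that describes the limit is constructed on $C$; it need not exist on the whole space.

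**Keywords:** proximal point algorithm; accretive operator; nonexpansive mapping; Banach limit.

**AMS Subject Classification:** 47H10; 47H09; 47H06.

## 1 Introduction

Many problems in optimization amount to finding a zero of a monotone or accretive operator $A$. The proximal point algorithm of Martinet [8] and Rockafellar [12] does this by iterating the resolvents $J_r^A=(I+rA)^{-1}$:
$$x_{n+1}=J_{r_n}^Ax_n+e_n .$$
Even in a Hilbert space, one can expect only weak convergence.

Strong convergence is obtained by adding a small multiple of a contraction $f$. For a nonexpansive mapping $S$, this gives the viscosity method of Moudafi [9] and Xu [19]:
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n .$$
The case of constant $f$ had been treated by Wittmann [16] and by Shioji and Takahashi [13]. In 2014, Eslamian [6] applied the method to finitely many resolvents.

In 2016, Promluang, Sitthithakerngkiet and Kumam [10] considered two countable families and the scheme
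$$x_{n+1}=\alpha_{n,0}f(x_n)+\sum_{i=1}^\infty\alpha_{n,i}S_nJ_{r_n}^{A_i}x_n+e_n. \tag{1.1}$$
Their Theorem 1 asserts strong convergence for inverse strongly accretive $A_i$, in a uniformly convex and 2-uniformly smooth space with a weakly continuous duality mapping. Theirs is the only earlier argument for this theorem that we know. It follows twelve preliminary lemmas, and it proceeds by estimating $\|x_{n+1}-x_n\|$ and then locating the weak cluster points. The first of these stages has a gap (Remark 2).

The closest general results are those of Aoyama, Kimura, Takahashi and Toyoda [1], for mappings with summable successive differences, and of Aoyama and Toyoda [2], for strongly nonexpansive sequences. Both rely on the convergence of an implicit path [11, 15]. The mappings iterated in (1.1) need not belong to either class (Example 1).

In this paper, we prove the theorem of [10] by a single averaging argument. The center of the iterates with respect to any Banach limit solves the common zero and fixed point problem. When the Banach limit is matched to the step sizes, the optimality condition for the center forces strong convergence. We need no estimate of $\|x_{n+1}-x_n\|$, no demiclosedness principle, no Opial condition and no earlier convergence or retraction theorem.

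Several ingredients are classical. Finding fixed points as centers goes back to Edelstein [5], and the version with Banach limits comes from the work on implicit paths by Reich [11] and Takahashi and Ueda [15]. Banach limits were applied to explicit iterations in [13]. Our contribution is to choose the Banach limit as in Lemma 3 and to take the center of the iterates themselves.

## 2 Preliminaries

Throughout, $E$ is a uniformly convex real Banach space with a uniformly Gâteaux differentiable norm, and $C\subset E$ is nonempty, closed and convex. The duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. We quote only three facts about $E$.

1. $E$ is reflexive [14].
2. $j$ is norm-to-weak\* uniformly continuous on bounded sets [14].
3. For each $R>0$ there is a continuous, strictly increasing, convex function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that [17, Theorem 2]
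$$2\Big\|\frac{x+y}2\Big\|^2\le\|x\|^2+\|y\|^2-g(\|x-y\|),\qquad \|x\|,\|y\|\le R. \tag{2.1}$$

Rearranging $2\langle x,j(x+y)\rangle\le\|x\|^2+\|x+y\|^2$ gives
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{2.2}$$

A possibly set-valued operator $A$ in $E$ is *accretive* if $\langle v-v',j(w-w')\rangle\ge0$ whenever $v\in Aw$ and $v'\in Aw'$. For $r,s>0$, this implies $\|w-w'\|\le\|w-w'+s(v-v')\|$. With $x=w+rv$ and $y=w'+sv'$, the last inequality reads
$$\|J_r^Ax-J_s^Ay\|\le\Big\|x-y+\Big(\frac sr-1\Big)(x-J_r^Ax)\Big\|. \tag{2.3}$$
Taking $s=r$ shows that $J_r^A$ is single-valued and nonexpansive on $R(I+rA)$. Its fixed points are the zeros of $A$.

Let $D\subset E$ be convex and $\emptyset\ne F\subset D$. A mapping $Q:D\to F$ is a *retraction* if it fixes each point of $F$. It is *sunny* if $Q(Qu+s(u-Qu))=Qu$ whenever $u\in D$, $s\ge0$ and $Qu+s(u-Qu)\in D$. Given $u\in E$, consider the problem of finding $q$ with
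$$q\in F,\qquad\langle u-q,j(z-q)\rangle\le0\quad\forall z\in F. \tag{2.4}$$

The first two lemmas are known (see [3] and [11, 15], respectively). We include their proofs.

**Lemma 1.** *(i) If $q$ and $q'$ solve (2.4) for $u$ and $u'$, then $\|q-q'\|\le\|u-u'\|$.*

*(ii) A mapping $Q:D\to F$ is a sunny nonexpansive retraction if and only if $Qu$ solves (2.4) for every $u\in D$.*

*Proof.* (i) Test each inequality at the other solution and add. This gives $\|q-q'\|^2\le\langle u-u',j(q-q')\rangle$.

(ii) A point $u\in F$ solves its own problem, and a solution $q$ for $u$ is also a solution for $q+s(u-q)$ when $s\ge0$. So sufficiency follows from (i). Conversely, let $u_s=Qu+s(u-Qu)$ with $0<s\le1$, and let $z\in F$. Since $Qu_s=Qu$, (2.2) gives
$$\|Qu-z\|^2\le\|u_s-z\|^2\le\|Qu-z\|^2+2s\langle u-Qu,j(u_s-z)\rangle .$$
Cancel, divide by $s$ and let $s\to0$. $\square$

A *Banach limit* is a linear functional $\mu$ on the bounded real sequences such that $\mu(b_n)\ge\liminf b_n$ and $\mu(b_{n+1})=\mu(b_n)$. It preserves inequalities and extends the ordinary limit.

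**Lemma 2.** *Let $\{x_n\}$ be bounded and let $\mu$ be a Banach limit. Then $\varphi(y)=\mu(\|x_n-y\|^2)$ has exactly one minimizer $q$ on $C$, called the center of $\{x_n\}$, and*
$$\mu\big(\langle y-q,j(x_n-q)\rangle\big)\le0\qquad\forall y\in C. \tag{2.5}$$

*Proof.* The function $\varphi$ is continuous, convex and coercive, so it has a minimizer by reflexivity. Two minimizers $q,q'$ satisfy $2\varphi(\frac{q+q'}2)\le2\varphi(q)-g(\|q-q'\|)$ by (2.1), so they coincide. For $q_s=q+s(y-q)$ with $0<s\le1$, (2.2) gives
$$0\le\varphi(q_s)-\varphi(q)\le-2s\,\mu\big(\langle y-q,j(x_n-q_s)\rangle\big).$$
Divide by $s$ and let $s\to0$, using the uniform continuity of $j$. $\square$

We write $\lim_{\mathcal U}$ for the limit along a free ultrafilter $\mathcal U$ on $\mathbb N$. It exists for every bounded real sequence. Every infinite set of indices belongs to some free ultrafilter, so a sequence converges to $p$ if it does so along every such $\mathcal U$.

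The next lemma is a variant of the familiar recursion lemma [18], with a Banach limit in place of $\limsup b_n$. The shift invariance is an instance of Lorentz's strong regularity [7].

**Lemma 3.** *Let $\{t_n\}\subset(0,1)$ satisfy $t_n\to0$, $\sum t_n=\infty$ and $\sum|t_{n+1}-t_n|<\infty$. For each free ultrafilter $\mathcal U$ there is a Banach limit $\mu$ such that*
$$a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n\quad\forall n\qquad\Longrightarrow\qquad\lim\nolimits_{\mathcal U}a_n\le\mu(b_n) \tag{2.6}$$
*whenever $\{a_n\}$ and $\{b_n\}$ are bounded real sequences and $\sum|c_n|<\infty$.*

*Proof.* Given $\{b_n\}$, define
$$m_1=0,\qquad m_{n+1}=(1-t_n)m_n+t_nb_n,\qquad\mu(b_n)=\lim\nolimits_{\mathcal U}m_n .$$
Since $|m_n|\le\sup_l|b_l|$, this defines a linear functional. Under the hypothesis of (2.6), induction gives, for $n\ge N$,
$$a_{n+1}-m_{n+1}\le|a_N-m_N|\prod_{l=N}^n(1-t_l)+\sum_{l\ge N}|c_l| .$$
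Letting $n\to\infty$ and then $N\to\infty$, we get $\limsup(a_n-m_n)\le0$. This proves (2.6).

Two applications of (2.6) show that $\mu$ is a Banach limit. First, take a constant $a_n=\ell<\liminf b_n$ and the finitely supported sequence $c_n=\max\{\ell-b_n,0\}$. Then $\ell\le\mu(b_n)$, so $\mu(b_n)\ge\liminf b_n$. In particular, $\mu$ vanishes on null sequences.

Second, the null sequence $a_n=t_nb_n$ satisfies
$$a_{n+1}=(1-t_n)a_n+t_n(b_{n+1}-b_n+a_n)+(t_{n+1}-t_n)b_{n+1}.$$
Hence $\mu(b_{n+1}-b_n)\ge0$. Replacing $b_n$ by $-b_n$ gives equality. $\square$

## 3 Main Result

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex real Banach space $E$ with a uniformly Gâteaux differentiable norm. Let $A_i$ be accretive operators and $r_n>0$ be numbers such that every $J_{r_n}^{A_i}$ maps $C$ into $C$. Let $S_n:C\to C$ be nonexpansive mappings that converge pointwise to a mapping $S$ with $Fix(S)=\bigcap_nFix(S_n)$, and suppose that*
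$$F:=\bigcap_{n=1}^\infty Fix(S_n)\cap\bigcap_{i=1}^\infty A_i^{-1}(0)\ne\emptyset .$$
*Let $f:C\to C$ be a contraction with constant $k\in(0,1)$. Let $\{x_n\}\subset C$ satisfy (1.1), where $e_n\in E$, $\alpha_{n,i}\in(0,1)$, $\sum_{i\ge0}\alpha_{n,i}=1$, and*

- *(a) $\alpha_{n,0}\to0$, $\sum_n\alpha_{n,0}=\infty$ and $\sum_n|\alpha_{n+1,0}-\alpha_{n,0}|<\infty$;*
- *(b) $\inf_n\alpha_{n,i}>0$ for each $i\ge1$;*
- *(c) $\inf_nr_n>0$;*
- *(d) $\sum_n\|e_n\|<\infty$.*

*Then there is a unique sunny nonexpansive retraction $Q_F$ of $C$ onto $F$, and $\{x_n\}$ converges strongly to the unique point $p$ with $p=Q_Ff(p)$.*

*Proof.* Write
$$\alpha_n=\alpha_{n,0},\qquad t_n=(1-k)\alpha_n,\qquad w_{n,i}=J_{r_n}^{A_i}x_n,\qquad d_n=\sum_{i\ge1}\alpha_{n,i}\|x_n-w_{n,i}\| .$$
Fix a free ultrafilter $\mathcal U$, and let $\mu$ be the Banach limit that Lemma 3 provides for $\{t_n\}$.

**Step 1.** *The sequence $\{x_n\}$ is bounded and $\mu(d_n)=0$.*

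Fix $z\in F$. Since $\|S_nw_{n,i}-z\|\le\|w_{n,i}-z\|\le\|x_n-z\|$, the series in (1.1) and in $d_n$ converge absolutely, and
$$\|x_{n+1}-z\|\le(1-t_n)\|x_n-z\|+t_n\frac{\|f(z)-z\|}{1-k}+\|e_n\| .$$
By induction, $\|x_n-z\|\le\max\{\|x_1-z\|,\|f(z)-z\|/(1-k)\}+\sum_l\|e_l\|$. Choose $g$ in (2.1) for a radius larger than this bound.

By (2.3) with $y=z$ and $s=r_n/2$, we have $\|w_{n,i}-z\|\le\|\frac12(x_n+w_{n,i})-z\|$. So (2.1) yields the usual estimate for resolvents (compare [4]):
$$\|w_{n,i}-z\|^2\le\|x_n-z\|^2-g(\|x_n-w_{n,i}\|).$$
The convexity of $\|\cdot\|^2$ and of $g$, together with $g(0)=0$, gives
$$\|x_{n+1}-e_n-z\|^2\le\alpha_n\|f(x_n)-z\|^2+\|x_n-z\|^2-g(d_n).$$
Apply $\mu$. Since $\alpha_n\to0$, $e_n\to0$ and $\mu$ is shift invariant, $\mu(g(d_n))\le0$. Jensen's inequality gives $g(\mu(d_n))\le0$, so $\mu(d_n)=0$.

**Step 2.** *The center $q$ of $\{x_n\}$ belongs to $F$.*

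By (1.1), $\|x_{n+1}-S_nx_n\|\le\alpha_n\|f(x_n)-S_nx_n\|+d_n+\|e_n\|$. Since $S_nq\to Sq$, it follows that
$$\|x_{n+1}-Sq\|\le\|x_n-q\|+d_n+o(1).$$
For each $i$, (2.3), (b) and (c) give a constant $L_i$ such that
$$\|x_n-J_{r_1}^{A_i}q\|\le\|x_n-q\|+\Big(1+\Big|\frac{r_1}{r_n}-1\Big|\Big)\|x_n-w_{n,i}\|\le\|x_n-q\|+L_id_n .$$
Square these two inequalities and apply $\mu$. All terms are bounded and $\mu(d_n)=0$, so the function $\varphi$ of Lemma 2 satisfies
$$\varphi(Sq)\le\varphi(q),\qquad\varphi(J_{r_1}^{A_i}q)\le\varphi(q).$$
Its minimizer on $C$ is unique. Hence $Sq=q=J_{r_1}^{A_i}q$ for all $i$, that is, $q\in F$.

**Step 3.** *We have $\lim_{\mathcal U}\|x_n-q\|=0$ and $\varphi(q)=0$.*

For $z\in F$, put $a_n=\|x_n-z\|^2$. By (1.1) and (2.2),
$$a_{n+1}\le(1-\alpha_n)^2a_n+2\alpha_n\langle f(x_n)-z,j(x_{n+1}-z)\rangle+2\|e_n\|\|x_{n+1}-z\| .$$
Since $(1-\alpha_n)^2=1-t_n-\alpha_n(1+k-\alpha_n)$, we may apply (2.6) with
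$$(1-k)b_n=2\langle f(x_n)-z,j(x_{n+1}-z)\rangle-(1+k-\alpha_n)a_n .$$
The result is
$$(1-k)\lim\nolimits_{\mathcal U}\|x_n-z\|^2+(1+k)\varphi(z)\le2\mu\big(\langle f(x_n)-z,j(x_{n+1}-z)\rangle\big). \tag{3.1}$$
Now take $z=q$. We have
$$2\langle f(x_n)-q,j(x_{n+1}-q)\rangle\le k(a_n+a_{n+1})+2\langle f(q)-q,j(x_{n+1}-q)\rangle .$$
By (2.5) with $y=f(q)$ and shift invariance, the right side of (3.1) is at most $2k\varphi(q)$. Therefore
$$(1-k)\big(\lim\nolimits_{\mathcal U}\|x_n-q\|^2+\varphi(q)\big)\le0 .$$

**Step 4.** *The sequence $\{x_n\}$ converges strongly.*

Let $h:C\times C\to\mathbb R$ be continuous and bounded on bounded sets. For each $\varepsilon>0$ there is an $L$ such that, for all $n$,
$$|h(x_n,x_{n+1})-h(q,q)|\le\varepsilon+L\big(\|x_n-q\|^2+\|x_{n+1}-q\|^2\big).$$
As $\varphi(q)=0$, we get $\mu(h(x_n,x_{n+1}))=h(q,q)$. Thus Step 3 allows us to replace $x_n$ and $x_{n+1}$ by $q$ throughout (3.1):
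$$\|q-z\|^2\le\langle f(q)-z,j(q-z)\rangle\qquad\forall z\in F .$$
This says that $q$ solves (2.4) for $u=f(q)$. If another ultrafilter produces $q'$, then Lemma 1(i) gives $\|q-q'\|\le k\|q-q'\|$. So $q$ is one and the same point $p$ for all $\mathcal U$, and $x_n\to p$ by Step 3.

**Step 5.** *The retraction $Q_F$ exists and $p=Q_Ff(p)$.*

Given $u\in C$, run (1.1) with $f\equiv u$, $x_1=u$ and $e_n=0$. This sequence stays in $C$, so Steps 1–4 produce a solution $Q_Fu$ of (2.4). By Lemma 1, $Q_F$ is the unique sunny nonexpansive retraction of $C$ onto $F$. For the original $f$, Step 4 now says that $p$ is the fixed point of the contraction $Q_Ff$. $\square$

**Remark 1.** Three points in the statement of [10, Theorem 1] need to be made precise.

(i) The errors are written there as positive numbers, although they are added to vectors. We take them to be arbitrary vectors with summable norms.

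(ii) For (1.1) to make sense, the iterates must lie in $C$. For the compositions $S_nJ_{r_n}^{A_i}$ to be mappings of $C$, as in [10, Remark 1], the resolvents must map $C$ into $C$. Both requirements are implicit in [10]. The second follows from the range condition when $D(A_i)\subset C$, which is the case in the definition of inverse strong accretivity given there.

(iii) The retraction is described there as defined on $E$. If such a retraction exists, as it does in a Hilbert space, then it agrees with $Q_F$ on $C$ by Lemma 1 and gives the same $p$. In general, "$E$" must be corrected to "$C$". Take $\mathbb R^3$ with the $\ell_4$ norm, $C=\{x:\xi_1+\xi_2+\xi_3=0\}$, $S_n=I$ and $A_i=0$ on $C$, so that $F=C$. A solution $q$ of (2.4) satisfies $\langle u-q,j(w)\rangle=0$ for all $w\in C$. These functionals $j(w)$ include nonzero multiples of the independent vectors $(1,-1,0)$, $(0,1,-1)$ and $(1,1,-8)$. Hence (2.4) has no solution when $u\notin C$.

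With this reading, the theorem of [10] follows in full.

**Corollary 1** ([10, Theorem 1]). *Let $E$ be uniformly convex and 2-uniformly smooth with constant $K$, with a weakly continuous duality mapping, and let $C\subset E$ be nonempty, closed and convex. Let the operators $A_i$ satisfy*
$$\langle A_ix-A_iy,j(x-y)\rangle\ge\beta_i\|A_ix-A_iy\|^2,\qquad\beta:=\inf_i\beta_i>0,$$
*and $\bigcap_i\overline{D(A_i)}\subset C\subset\bigcap_iR(I+rA_i)$ for all $r>0$. Let $S_n:C\to C$ be nonexpansive, with*
$$\sum_n\sup_{x\in B}\|S_{n+1}x-S_nx\|<\infty\quad\text{for all bounded }B\subset C. \tag{3.2}$$
*Suppose that their pointwise limit $S$ has $Fix(S)=\bigcap_nFix(S_n)$ and that $F\ne\emptyset$. Let $f:C\to C$ be a contraction. Let $\{x_n\}$ be given by (1.1), read as in Remark 1, with $\alpha_{n,i}\in(0,1)$, $\sum_{i\ge0}\alpha_{n,i}=1$ and $0<r_n<\beta/K^2$. Assume (a), (d) and*
$$\lim_n\alpha_{n,i}\in(0,1)\ \ (i\ge1),\qquad\sum_n|r_{n+1}-r_n|<\infty,\qquad\lim_nr_n>0 .$$
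*Then $\{x_n\}$ converges strongly to $p=Q_Ff(p)\in F$.*

*Proof.* The norm of a 2-uniformly smooth space is uniformly Gâteaux differentiable, and each $A_i$ is accretive. A positive sequence with a positive limit has a positive infimum, so (b) and (c) hold. Apply Theorem 1. $\square$

**Remark 2.** We compare the two arguments.

(i) The proof above does not use 2-uniform smoothness, weak continuity of $j$, inverse strong accretivity, the upper bound on $r_n$ or the summability of $|r_{n+1}-r_n|$. Condition (3.2) serves only to ensure that $S$ exists.

(ii) Inequality (3.4) of [10] bounds $\|\sum_i(\alpha_{n+1,i}-\alpha_{n,i})v_i\|$ by a multiple of $|\sum_i(\alpha_{n+1,i}-\alpha_{n,i})|$, where $v_i=S_nJ_{r_n}^{A_i}x_n$. This is not valid when $v_i$ depends on $i$. The evident repair is to assume $\sum_n\sum_i|\alpha_{n+1,i}-\alpha_{n,i}|<\infty$, which would weaken the theorem. Our proof never compares consecutive weights with $i\ge1$, so it needs no such assumption.

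## 4 Numerical example

The following example satisfies Corollary 1, although its mappings meet the hypotheses of neither [1] nor [2].

**Example 1.** Let $E=C$ be the Euclidean plane. Take $S_n=-I$, $A_1(\xi,\eta)=(\xi,0)$, $A_i=0$ for $i\ge2$, $r_n=\frac12$, $f\equiv(1,1)$ and $e_n=0$. Then $F=\{0\}$. With $\theta_n=\frac12+\frac{(-1)^n}{4n}$, set
$$\alpha_{n,0}=\frac1{n+1},\qquad\alpha_{n,1}=\frac{n\theta_n}{n+1},\qquad\alpha_{n,i}=\frac{n(1-\theta_n)}{(n+1)2^{i-1}}\quad(i\ge2).$$
The scheme becomes
$$x_{n+1}=\frac{(1,1)+nT_nx_n}{n+1},\qquad T_n(\xi,\eta)=\Big(-\big(1-\tfrac{\theta_n}3\big)\xi,\,-\eta\Big).$$

Since $\sum|\theta_{n+1}-\theta_n|=\infty$, neither the mappings $T_n$ nor the weights $\alpha_{n,1}$ have summable successive differences. The sequence $\{T_n\}$ is not strongly nonexpansive either, because each $T_n$ fixes $0$ and sends $(0,1)$ to $(0,-1)$.

Corollary 1 gives $x_n\to0$. For $x_1=(1,1)$, induction confirms that both coordinates of $x_n=(\xi_n,\eta_n)$ lie in $[0,1/n]$.

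**Table 1.** The first iterates, to three decimals.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\xi_n$ | 1.000 | 0.042 | 0.311 | 0.049 | 0.168 | 0.048 |
| $\eta_n$ | 1.000 | 0.000 | 0.333 | 0.000 | 0.200 | 0.000 |
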